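\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\triu}{triu}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ii}{\mathrm{i}}
\begin{document}

\begin{center}
{\Large\bf Dropping Can Create Fill in the FAPINV Algorithm:\\[2pt]
An Asymptotically Sharp Threshold for\\[4pt]
Positive Definite Band Matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The exact inverse factors of a well-conditioned symmetric positive definite (SPD) band matrix decay exponentially. We ask whether the factors computed by the forward FAPINV algorithm with drop tolerance $\tau$ do the same, in exact arithmetic and without reordering. They need not: for a fixed pentadiagonal SPD family with bounded condition number, they have $\Theta(n^2)$ nonzeros for every $0<\tau\le1/4$. For the standard pivot formula, with each entry tested once for dropping, we find where the phenomenon begins. For bandwidth $m$ and condition number at most $\kappa$, the threshold is $\ln\kappa\cdot\ln m=\pi^2+o(1)$ as $m\to\infty$. Below it, a small tolerance independent of $n$ gives sparse and accurate preconditioners, even when one sparse row and column are appended. Above it, for every small tolerance there are band matrices with dense computed factors, and bordered band matrices on which the algorithm breaks down.
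\end{abstract}

\section{Introduction}

Let
\[
Ax=b
\]
be a linear system whose matrix $A\in\mathbb{R}^{n\times n}$ is sparse and symmetric positive definite (SPD). Two kinds of factored preconditioner are in common use for it. An incomplete factorization has the form $M=U^TPU\approx A$, and a factored approximate inverse has the form $G=ZP^{-1}Z^T\approx A^{-1}$. Here $U$ and $Z$ are upper unitriangular and $P$ is diagonal. In both cases sparsity is usually obtained by discarding entries whose modulus is below a tolerance $\tau$.

The factor $Z$ can be computed by the AINV method of Benzi, Meyer and T\r{u}ma \cite{BMT} or by the FAPINV algorithm, which goes back to Luo \cite{Luo} and Zhang \cite{Zhang}. Salkuyeh, Rafiei and Roohani \cite{SRR} showed that the forward version, FFAPINV, does not break down on H-matrices. They also observed that its multipliers form an incomplete factorization, which they named ILUFF. For positive definite matrices they propose the pivot $z_j^TAz_j$, which is also used in the stabilized AINV method \cite{BCT} and in its by-product factorization \cite{RIF}. Their main experiments use one tolerance for orders from $183$ to more than a million, and in a further test a smaller tolerance gives a better preconditioner.

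The usual justification of dropping is decay. The inverse of a well-conditioned SPD band matrix decays exponentially away from the diagonal \cite{DMS}, and so does its exact inverse factor \cite{BT}. For M-matrices the factors computed by FAPINV lie between zero and the exact ones \cite{LZ,SRR}, so they inherit this decay. It is natural to ask what happens for positive definite matrices. \emph{If the exact inverse factor has few large entries, must the computed factor be sparse? Can the tolerance be chosen independently of $n$?}

We have not found these questions in the literature. Bollh\"ofer and Saad \cite{BS} bounded, entry by entry, the discrepancy between incomplete factors and approximate inverse factors. Kopal, Rozlo\v{z}n\'{\i}k and T\r{u}ma \cite{KRT} adapted the tolerance to the conditioning of the computed factor. Lister, Mary and Scott \cite{LMS} bounded the backward error of a threshold factorization that runs to completion. Scott and T\r{u}ma \cite{ST} observed that a higher level of fill can worsen the conditioning of a level-based preconditioner. Elman \cite{Elman} studied failures caused by unstable triangular factors. In the band examples below the triangular factor $U$ is well conditioned, and with the standard pivot it is even exact. The failure comes from the nonlinearity of the drop test. The same mechanism is well known in signal processing, where quantization can keep a stable recursive filter oscillating with no input \cite{CMP,VL}.

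In this paper we show that both questions have a negative answer, and we determine asymptotically when it becomes positive. All results concern exact arithmetic and the ordering in which the matrix is given.

First, we give one pentadiagonal SPD family with bounded condition number whose computed factor has $\Theta(n^2)$ nonzeros for every $0<\tau\le1/4$. The pivot $z_j^TAz_j$ does not restore accuracy. With it, for small $\tau$ and $n\ge\tau^{-2}$, the preconditioned condition number is at least a constant times $\tau^{-2}$. This holds for $G$ on that family, and for ILUFF on a related sparse family with bounded condition number.

Second, we consider FFAPINV as defined in \cite[Section 2]{SRR}, with the standard pivot and one drop test per entry. We apply it to SPD matrices with bandwidth at most $m$ and condition number at most $\kappa$, allowing one further row and column with at most $m$ off-diagonal nonzeros. If
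\[
\ln\kappa\le\frac{\pi^2}{\ln m+5},
\]
then for all $\tau\le\tau_0(m)$ there is no breakdown, the factors have $O(n\ln(1/\tau))$ nonzeros, and both preconditioners have error $O(\tau\ln(1/\tau))$. The constants depend only on $m$. If instead $m\ge1000$ and
\[
\ln\kappa\ge\frac{\pi^2}{\ln m-\ln\ln m-3},
\]
then for each small $\tau$ the class contains matrices, depending on $\tau$, with dense computed factors, and others on which the algorithm breaks down.

Section 2 recalls the algorithm, and Section 3 treats the pentadiagonal family. The two sides of the threshold are proved in Sections 4 and 5. A small numerical example is given in Section 6, and Section 7 concludes.

\section{The FFAPINV algorithm for symmetric matrices}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for the $j$th unit vector, and $\triu(X)$ for the upper triangular part of $X$, including the diagonal. A matrix has bandwidth at most $m$ if its $(i,j)$ entry vanishes for $|i-j|>m$. For an SPD matrix, or a product of two, $\cond$ denotes the ratio of the extreme eigenvalues. For $0<\tau<1$ put
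\[
T(t)=\begin{cases}t,&|t|\ge\tau,\\0,&|t|<\tau.\end{cases}
\]
When $A$ is symmetric, the two inverse factors in \cite[Algorithm 2]{SRR} are transposes of each other. With the dropping rule given there, the algorithm takes the following form, where $z_j$ is the $j$th column of $Z$.

\medskip
\noindent\underline{{\bf Algorithm 1:} FFAPINV and its by-product factorization}
\begin{enumerate}\itemsep0pt
\item Set $Z:=I$ and $U:=I$.
\item For $j=1,\ldots,n$, Do
\item \qquad $u_{ij}:=T(z_i^TAe_j/p_i)$ for $i<j$
\item \qquad $z_{ij}:=T\big(-\sum_{k=i}^{j-1}z_{ik}u_{kj}\big)$ for $i<j$
\item \qquad $p_j:=z_j^TAe_j$
\item EndDo
\item With $P=\diag(p_1,\ldots,p_n)$, return $G=ZP^{-1}Z^T$ and $M=U^TPU$.
\end{enumerate}

The algorithm \emph{breaks down} if some $p_j\le0$. Multiplying $A$ by a positive scalar changes neither $Z$ nor $U$.

Two variants from \cite{SRR} will be considered in Section 3 only. The \emph{stabilized pivot} replaces step 5 by $p_j:=z_j^TAz_j$, which is positive for SPD matrices. \emph{Repeated dropping}, used in the ILUFF listing \cite[Algorithm 3]{SRR}, replaces step 4. It performs $z_j:=z_j-u_{ij}z_i$ for those $i$ with $|u_{ij}|>\tau$, in increasing order, and applies $T$ to the entries of $z_j$ after every update.

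Define strictly upper triangular matrices $F$ and $Q$ as follows. The entry $f_{ij}$ is the output minus the input of $T$ in step 4, and $q_{ij}$ is the same difference in step 3. Then
\begin{equation}\label{eq:FQ}
ZU=I+F,\qquad PU=\triu(Z^TA)+PQ,
\end{equation}
and
\begin{equation}\label{eq:compl}
|f_{ij}|<\tau,\qquad |q_{ij}|<\tau,\qquad f_{ij}z_{ij}=0,\qquad q_{ij}u_{ij}=0.
\end{equation}
The product of $U^T$ and a strictly lower triangular matrix is strictly lower triangular. Multiplying the second identity in \eqref{eq:FQ} by $U^T$ therefore gives
\begin{equation}\label{eq:res}
\triu(M-A)=\triu(F^TA+U^TPQ).
\end{equation}
These relations hold for the leading submatrices of order $j$ as soon as column $j$ has been processed, whatever the sign of $p_j$.

\section{Persistent fill for a pentadiagonal matrix}

Let $n=2N$ and name the indices $x_1,y_1,x_2,y_2,\ldots,x_N,y_N$, in this order. Let $V$ be the upper unitriangular matrix whose nonzero off-diagonal entries are
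\[
V(x_k,y_k)=-\tfrac12,\qquad V(x_k,x_{k+1})=-\tfrac54,\qquad V(y_k,x_{k+1})=1,
\]
and put
\[
A_N=V^TV,\qquad B_N=\begin{pmatrix}A_N&2I\\2I&300I\end{pmatrix}.
\]
The matrix $A_N$ is pentadiagonal. Its nonzero entries above the diagonal are
\[
a(x_k,y_k)=-\tfrac12,\qquad a(x_k,x_{k+1})=-\tfrac54,\qquad a(y_k,x_{k+1})=\tfrac{13}8.
\]
Its diagonal entries are $1$ at $x_1$, $57/16$ at the other $x_k$, and $5/4$ at each $y_k$.

In a row of $V^{-1}$, an entry $\xi\neq0$ in column $x_l$ is followed by $\xi/2$ in column $y_l$ and by $3\xi/4$ in column $x_{l+1}$. Thus each row of the exact inverse factor has $O(\ln(1/\tau))$ entries of modulus at least $\tau$. Summing the geometric series gives $\|V^{-1}\|_\infty\le7$ and $\|V^{-1}\|_1\le8$. Also $\|V\|_1\|V\|_\infty<9$. Hence the spectrum of $A_N$ lies in $[1/56,9]$. Since $300/56>4$, the matrices $B_N$ are also SPD with bounded condition number.

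\begin{theorem}\label{th:penta}
There are absolute constants $c,\tau_0>0$ such that the following statements hold, both for step 4 of Algorithm 1 and for repeated dropping.

\noindent{\rm(a)} Let $0<\tau\le1/4$ and use the standard pivot. On $A_N$ the algorithm returns $M=A_N$, but $Z$ has at least $n^2/8$ nonzeros and $\cond(GA_N)\ge c(\tau N)^2$. On $B_N$ it breaks down whenever $N\ge75/\tau^2$.

\noindent{\rm(b)} Let $0<\tau\le\tau_0$ and use the stabilized pivot. Let $G$ be computed from $A_N$ and $M$ from $B_N$. Then
\[
\min\{\cond(GA_N),\ \cond(M^{-1}B_N)\}\ \ge\ c\,\min\{\tau N,\ 1/\tau\}^2 .
\]
\end{theorem}

\begin{proof}
Let $\tau\le1/4$ and $0\le\delta\le1/100$. We first follow the run on $A_N$ for as long as the pivots lie in $[1,1+\delta]$. The only nonzero multipliers are $u(x_l,y_l)=-\alpha_l$, $u(x_l,x_{l+1})=-\beta_l$ and $u(y_l,x_{l+1})=\gamma_l$, where
\[
\alpha_l=\frac1{2p_{x_l}},\qquad \beta_l=\frac5{4p_{x_l}},\qquad \gamma_l=\frac{13-5/p_{x_l}}{8p_{y_l}}.
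\]
All three exceed $\tau$, and they are within $O(\delta)$ of $1/2$, $5/4$ and $1$. Moreover,
\begin{equation}\label{eq:gain}
\beta_l>1,\qquad \alpha_l\le\tfrac12<\beta_l-\gamma_l\alpha_l<\tfrac45 .
\end{equation}

Suppose that a row of $Z$ has the entry $\xi$ in column $x_l$, with $|\xi|\ge\tau$. Its entry in column $y_l$ is $T(\alpha_l\xi)$. Its entry in column $x_{l+1}$, before the drop test, is therefore
\begin{equation}\label{eq:map}
\xi'=\begin{cases}(\beta_l-\gamma_l\alpha_l)\,\xi,&\alpha_l|\xi|\ge\tau,\\ \beta_l\,\xi,&\alpha_l|\xi|<\tau.\end{cases}
\end{equation}
By \eqref{eq:gain}, $\xi'$ has the sign of $\xi$ and $|\xi'|\ge\tau$ in both cases. The partial sum $\beta_l\xi$ also passes the test, so the two ways of dropping agree. Row $x_k$ starts this recurrence with $\xi=1$. Row $y_k$ starts it in column $x_{k+1}$ with $\xi=-\gamma_k$. In particular,
\begin{equation}\label{eq:persist}
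z(x_k,x_l)\ge\tau\qquad(k\le l).
\end{equation}

Assume that all pivots are positive and that the first $2N_0$ of them lie in $[1,1+\delta]$. By \eqref{eq:persist}, the submatrix of $Z$ with rows and columns $x_1,\ldots,x_{N_0}$ has norm at least $\tau N_0/2$. The matrix $GA_N$ is similar to $P^{-1/2}Z^TA_NZP^{-1/2}$, whose first diagonal entry is $1$. Hence
\begin{equation}\label{eq:condG}
\cond(GA_N)\ge\frac{\|ZP^{-1/2}\|^2}{56}\ge\frac{(\tau N_0)^2}{224(1+\delta)} .
\end{equation}

(a) We have $p_{x_1}=1$. If all earlier pivots equal $1$, then
\[
p_{y_l}=\tfrac54-\tfrac12\cdot\tfrac12=1,\qquad
p_{x_{l+1}}=\tfrac{57}{16}-\tfrac34\cdot\tfrac54-\tfrac{13}8=1.
\]
Thus $P=I$ and $U=V$. The claims about $A_N$ follow from \eqref{eq:persist} and \eqref{eq:condG} with $N_0=N$.

The first $n$ columns of $B_N$ are processed in the same way. Next, $u_{i,n+1}=2z_{1i}$ for $i\le n$, and $z_{1,n+1}=-2\sum_{i\le n}z_{1i}^2$. No partial sum is dropped here, because the first term is $-2$ and the others are nonpositive. Therefore
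\[
p_{n+1}=300-4\sum_{i\le n}z_{1i}^2\le300-4N\tau^2 .
\]

(b) Suppose that $p_1,\ldots,p_{j-1}\in[1,1+\delta]$, and work with leading submatrices of order $j$. By \eqref{eq:gain}, the absolute row and column sums of $U^{-1}$ are bounded by an absolute constant. Also $\|U-V\|=O(\delta)$. By \eqref{eq:FQ}, the vector
\[
w=z_j-V^{-1}e_j=(U^{-1}-V^{-1})e_j+FU^{-1}e_j
\]
has norm $O(\delta+\tau\sqrt j)$. Its $j$th entry is zero, so $Vw$ is orthogonal to $e_j$. Consequently
\[
1\le p_j=\|e_j+Vw\|^2\le1+C(\delta^2+\tau^2j)
\]
with an absolute constant $C$. Fix $\delta=\min\{1/100,1/(2C)\}$ and let
\[
N_0=\min\{N,\lfloor\delta/(4C\tau^2)\rfloor\},
\]
which is at least $1$ if $\tau_0$ is small. By induction, the first $2N_0$ pivots lie in $[1,1+\delta]$. Now \eqref{eq:condG} gives the bound for $G$.

For $B_N$ and $k,l\le N_0$ we obtain $u(x_l,n+x_k)=2z(x_k,x_l)/p_{x_l}$. This exceeds $\tau$ for $k\le l$ and vanishes for $k>l$. Put $v=\sum_{k\le N_0}e_{n+x_k}$. All pivots are positive, so
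\[
v^TMv\ge\sum_{l\le N_0}p_{x_l}(Uv)_{x_l}^2\ge\sum_{l\le N_0}(\tau l)^2\ge\frac{\tau^2N_0^3}3,
\qquad v^TB_Nv=300N_0 .
\]
Since $e_1^TMe_1=e_1^TB_Ne_1$, it follows that $\cond(M^{-1}B_N)\ge(\tau N_0)^2/900$.
\end{proof}

\section{Existence of sparse factors below the threshold}

For $m\ge1$, let $\mathcal B(m,\kappa)$ be the set of SPD matrices $A$, of any order $n$, with the following properties:
\begin{itemize}\itemsep0pt
\item $\cond(A)\le\kappa$;
\item the leading submatrix of order $n-1$ has bandwidth at most $m$;
\item the last column has at most $m$ off-diagonal nonzeros.
\end{itemize}
This set includes all SPD matrices with bandwidth at most $m$ and condition number at most $\kappa$. From now on we use Algorithm 1 exactly as stated.

We first show that, for a band matrix, $M$ is accurate whatever happens to the distant entries of $Z$.

\begin{lemma}\label{lem:band}
Let $A$ be symmetric with bandwidth at most $m$ and spectrum in $[1,\kappa]$. If $\tau\le1/(18m^2\kappa)$, then Algorithm 1 does not break down, $U$ and $Q$ have bandwidth at most $m$, and $\|M-A\|\le9m^2\kappa\tau$.
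\end{lemma}

\begin{proof}
We have $z_i^TAe_j=0$ for $j-i>m$, which gives the bandwidths. For the remaining claims we use induction on the order $n$, the case $n=1$ being trivial. By the induction hypothesis, $p_1,\ldots,p_{n-1}>0$ and $M_{ii}\le2\kappa$ for $i<n$. Hence $|p_ku_{ki}|\le(M_{kk}M_{ii})^{1/2}\le2\kappa$ for $k\le i<n$.

For $i\le j$, equation \eqref{eq:res} reads
\[
(M-A)_{ij}=\sum_{k<i}f_{ki}a_{kj}+\sum_{k\le i}u_{ki}p_kq_{kj}.
\]
Each sum has at most $m$ nonzero terms. By \eqref{eq:compl}, the second sum vanishes when $i=j$. Thus $|(M-A)_{ij}|\le3m\kappa\tau$. The matrix $M-A$ is symmetric with at most $3m$ nonzeros per row, so $\|M-A\|\le9m^2\kappa\tau\le1/2$. Therefore $M$ is SPD and $p_n>0$.
\end{proof}

To control $Z$, we shall bound the angle through which a Cholesky factor can turn a vector. Let $J(Y)$ denote the matrix with entries $\sgn(j-i)\,y_{ij}$. The next lemma is a band version of the classical bound for triangular truncation \cite{ACN,Mathias}, and its proof is the standard averaging argument \cite{Bhatia}.

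\begin{lemma}\label{lem:J}
If $Y$ is symmetric, with bandwidth at most $b\ge1$ and spectrum in $[0,y]$, then $\|J(Y)\|\le(y/\pi)(2+\ln b)$.
\end{lemma}

\begin{proof}
The odd function
\[
\varphi(t)=2\sum_{k=1}^b\sin kt+\sin((b+1)t)=\big(1-\cos((b+1)t)\big)\cot(t/2)
\]
is nonnegative on $(0,\pi)$. With $D_t=\diag(e^{\ii t},\ldots,e^{\ii nt})$, comparison of entries gives
\[
\ii J(Y)=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(t)\,D_t^*\big(Y-\tfrac y2I\big)D_t\,dt .
\]
Hence $\|J(Y)\|\le\frac y{2\pi}\int_0^\pi\varphi$. The last integral equals $4\sum_{k\le b,\ k\ \mathrm{odd}}1/k$, plus $2/(b+1)$ if $b$ is even. For odd $b$ it is at most $4+2\ln b$. For even $b$ it is at most $4+2\ln(b-1)+2/(b+1)\le4+2\ln b$.
\end{proof}

Logarithms of the order $n$ are familiar in the perturbation theory of the Cholesky factor \cite{DOV}. We need a bound that involves only the bandwidth and has the correct leading constant.

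\begin{lemma}\label{lem:angle}
Let $B=R^TR$ be the Cholesky factorization of a symmetric matrix with bandwidth at most $m$ and spectrum in $[1,\kappa]$, where $\kappa>1$. For every $v\ne0$, the angle between $v$ and $Rv$ is at most
\[
\vartheta(m,\kappa)=\frac{\ln\kappa}{2\pi}\Big(\ln m+2+\frac\pi2+\frac{\ln\kappa}2\Big).
\]
\end{lemma}

\begin{proof}
Let $R_t$ be the Cholesky factor of $I+t(B-I)$. It depends smoothly on $t\in[0,1]$, with $R_0=I$ and $R_1=R$. For $0<t\le1$ put
\[
k=1+t(\kappa-1),\qquad h=\frac{\kappa-1}k=\frac{d}{dt}\ln k,\qquad S=R_tR_t^T .
\]
The matrix $S$ has bandwidth at most $m$ and spectrum in $[1,k]$. The matrix $X=R_t'R_t^{-1}$ is upper triangular, and differentiation gives
\[
H:=X+X^T=R_t^{-T}(B-I)R_t^{-1}=(I-S^{-1})/t .
\]
Thus $X=(H+J(H))/2$, and the spectrum of $H$ lies in $[0,h]$.

Let $Y=I-S/k$ and $\rho=1-1/k$. Then $S^{-1}=k^{-1}\sum_{l\ge0}Y^l$, where $Y^l$ has bandwidth at most $lm$ and spectrum in $[0,\rho^l]$. Since $J(I)=0$, Lemma \ref{lem:J} gives
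\[
\|J(H)\|\le\frac1{\pi tk}\sum_{l\ge1}\rho^l(2+\ln m+\ln l)\le\frac h\pi(2+\ln m+\ln k).
\]
The second inequality is Jensen's: the weights $\rho^l$ have sum $k-1=tkh$, and the weighted mean of $l$ is $k$.

The vector $w=R_tv$ satisfies $w'=Xw$. The speed of $w/\|w\|$ on the unit sphere is the length of the component of $Xw/\|w\|$ orthogonal to $w$. It is therefore at most
\[
\big\|X-\tfrac h4I\big\|\le\frac h4+\frac h{2\pi}(2+\ln m+\ln k).
\]
The integral of the right-hand side over $[0,1]$ is $\vartheta(m,\kappa)$.
\end{proof}

The proof of the following theorem combines this lemma with two known devices. One is the positive-realness argument that excludes limit cycles in quantized filters \cite{CMP}. The other is conjugation by exponential weights \cite{CT}.

\begin{theorem}\label{th:safe}
Let $m\ge1$ and $\kappa^-_m=\exp\big(\pi^2/(\ln m+5)\big)$. There are $\tau_0,C>0$, depending only on $m$, such that the following holds for all $A\in\mathcal B(m,\kappa_m^-)$ and $0<\tau\le\tau_0$. Algorithm 1 does not break down, $Z$ and $U$ have at most $Cn\ln(1/\tau)$ nonzeros, and every eigenvalue $\lambda$ of $GA$ or of $M^{-1}A$ satisfies
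\[
|\lambda-1|\le C\tau\ln(1/\tau).
\]
\end{theorem}

\begin{proof}
Write $\kappa=\kappa_m^-$ and scale $A$ so that its spectrum lies in $[1,\kappa]$. All constants below depend only on $m$. Since $\ln\kappa<2$ and $3+\pi/2<5$, we have $\vartheta(m,\kappa)<\pi/2$. Fix $\kappa'>\kappa$ with $\vartheta(m,\kappa')<\pi/2$.

Suppose first that $A$ has bandwidth at most $m$. By Lemma \ref{lem:band}, for small $\tau_0$ we have $\cond(M)\le\kappa'$, and the spectrum of $M$ lies in $[1/2,2\kappa]$. The pivots lie in the same interval. Apply Lemma \ref{lem:angle} to $M/\lambda_{\min}(M)$. It yields a constant $\eta>0$ such that the Cholesky factor $R=P^{1/2}U$ of $M$ satisfies
\[
v^TRv\ge2\eta\|v\|^2\qquad\text{for all }v.
\]
Let $R^{(s)}$ have the entries $r_{kj}e^{s(j-k)}$. Choose the constant $s>0$ so small that
\[
\|R^{(s)}-R\|\le m\sqrt{2\kappa}\,(e^{sm}-1)\le\eta .
\]
Fix a row index $i$ and put $v_j=z_{ij}\,p_j^{-1/2}e^{s(j-i)}$. By \eqref{eq:FQ}, the $j$th entry of $v^TR^{(s)}$ is $e^{s(j-i)}(I+F)_{ij}$. Since $f_{ij}z_{ij}=0$, we obtain
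\[
\eta\|v\|^2\le v^TR^{(s)}v=v_i=p_i^{-1/2}\le\sqrt2 .
\]
Hence $|z_{ij}|=O(e^{-s(j-i)})$. Every nonzero of $Z$ has modulus at least $\tau$, so $Z$ has bandwidth at most some $b=O(\ln(1/\tau))$. Then $F=ZU-I$ has bandwidth at most $b+m$.

Now let $A$ be any matrix in $\mathcal B(m,\kappa)$, and apply these conclusions to its leading submatrix of order $n-1$. By steps 3 and 4, each off-diagonal nonzero in the last column of $U$, $Q$, $Z$ or $F$ has a row index within distance $b$ of some $k<n$ with $a_{kn}\ne0$. Thus these four matrices have $O(\ln(1/\tau))$ nonzeros in every row and column. With $\omega=\tau\ln(1/\tau)$, it follows from \eqref{eq:compl} that $\|F\|+\|Q\|=O(\omega)$.

By \eqref{eq:res}, the last column of $M-A$ is $F^TAe_n+U^TPQe_n$. The last entry of $U^TPQe_n$ vanishes by \eqref{eq:compl}. Its other entries involve only the leading submatrix of $U^TP$ of order $n-1$, which has norm at most $2\kappa$. Together with Lemma \ref{lem:band}, this gives $\|M-A\|=O(\omega)$. For small $\tau_0$ the matrix $M$ is therefore SPD, and $p_n>0$. Finally, $G=(I+F)M^{-1}(I+F)^T$. Hence both $M^{-1}$ and $G$ differ from $A^{-1}$ by $O(\omega)$ in norm, which proves the bound on the eigenvalues.
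\end{proof}

This theorem is not confined to H-matrices. Let $S$ be a symmetric Hadamard matrix of large order $m$ with its diagonal set to zero. Then $I+(2/m)S$ is not an H-matrix, although its condition number is $1+O(m^{-1/2})<\kappa_m^-$.

\section{Dense factors and breakdown above the threshold}

We now construct a nearly orthogonal triangular factor that turns slowly varying vectors through almost a right angle. The turned component will be spread over several coordinates, so that the drop test removes it. We first give a condition under which all multipliers are computed exactly.

\begin{lemma}\label{lem:exact}
Let $A=V^TV$ with $V$ upper unitriangular, and let $\ell(k)=\max\{j:a_{kj}\ne0\}$. Suppose that every nonzero of $V$, and every nonzero $(V^{-1})_{kj}$ with $j\le\ell(k)$, has modulus at least $\tau$. Then Algorithm 1 returns $U=V$ and $P=I$.
\end{lemma}

\begin{proof}
We show by induction on $j$ that $Ue_j=Ve_j$, that $z_{kj}=(V^{-1})_{kj}$ whenever $j\le\ell(k)$, and that $p_j=1$. For $i\le j$, the sum $z_i^TAe_j$ involves only entries $z_{ki}$ with $i\le j\le\ell(k)$. For $i<j$ it therefore equals $(V^{-T}A)_{ij}=v_{ij}$, which $T$ leaves unchanged. If $j\le\ell(k)$, step 4 now computes $z_{kj}$ from exact quantities, and again $T$ changes nothing. Finally, $p_j=(V^{-T}A)_{jj}=1$.
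\end{proof}

The rotation comes from $(1-\zeta)^{\ii\theta}$, the classical example of an analytic function on the disk with nearly constant modulus and unbounded argument.

\begin{lemma}\label{lem:poly}
Let $L\ge\pi$, $d=\lceil Le^L\rceil$ and $\ln\mu=\pi^2/(4L)+1/(2L^2)$. There is a polynomial $g(\zeta)=\sum_{l=0}^d(c_l+\ii b_l)\zeta^l$, with real $c_l$ and $b_l$, such that
\[
g(0)=1,\qquad\sum_{l=0}^dc_l=0,\qquad\sum_{l=0}^d|b_l|<2,\qquad
\mu^{-1}\le|g(\zeta)|\le\mu\quad(|\zeta|\le1).
\]
\end{lemma}

\begin{proof}
Put $\theta=\pi/(2L)\le1/2$, $r=1-e^{-L}$ and $g_0(\zeta)=(1-r\zeta)^{\ii\theta}=\sum_{l\ge0}a_l\zeta^l$. Then $g_0(1)=-\ii$. On the closed unit disk, $\big|\ln|g_0|\big|\le\pi\theta/2=\pi^2/(4L)$. For $l\ge1$,
\[
|a_l|=\frac{\theta r^l}l\prod_{k=1}^{l-1}\Big(1+\frac{\theta^2}{k^2}\Big)^{1/2}
\le e^{\pi^2/48}\,\frac{\theta r^l}l\le1.23\,\frac{\theta r^l}l .
\]
Consequently
\[
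\sum_{l\ge1}|a_l|\le1.23\,\theta L<2,\qquad
\sum_{l\ge d}|a_l|\le\frac{1.23\,\theta r^d}{d(1-r)}\le\frac{1.23\,\theta e^{-L}}L .
\]
Define $g(\zeta)=\sum_{l<d}a_l\zeta^l+\zeta^d\sum_{l\ge d}a_l$. Then $g(0)=1$, $g(1)=-\ii$ and $\sum|b_l|<2$. On the disk,
\[
|g/g_0-1|\le2.46\,e^{\pi/4}\,\theta e^{-L}/L\le0.37/L^2<0.04 .
\]
Hence $\big|\ln|g/g_0|\big|\le1/(2L^2)$, which gives the bounds on $|g|$.
\end{proof}

\begin{theorem}\label{th:unsafe}
Let $m\ge1000$ and $\kappa_m^+=\exp\big(\pi^2/(\ln m-\ln\ln m-3)\big)$. There is $\tau_0>0$, depending only on $m$, such that for every $0<\tau\le\tau_0$ and every $N\ge1$ the following statements hold.

\noindent{\rm(a)} There is an SPD matrix $A$ of order $n=12N$, with bandwidth at most $m$ and $\cond(A)\le\kappa_m^+$, on which Algorithm 1 returns $M=A$, while $Z$ has at least $n^2/288$ nonzeros and
\[
\cond(GA)\ge\frac{(\tau n)^2}{256\,\kappa_m^+}.
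\]

\noindent{\rm(b)} If $N\ge m+\tau^{-2}$, there is a matrix in $\mathcal B(m,\kappa_m^+)$ of order $12N+1$ on which Algorithm 1 breaks down.
\end{theorem}

\begin{proof}
Define $L$ by $13Le^L=m$. Since $13\pi e^\pi<1000$, we have $\pi<L<\ln m$. Take $d$, $\mu$ and $g$ from Lemma \ref{lem:poly}. Then $12(d+1)\le12Le^L+24\le m$. Also $L\ge\ln m-\ln\ln m-\ln13$, so
\begin{equation}\label{eq:mu}
4\ln\mu=\frac{\pi^2}L+\frac2{L^2}<\frac{\pi^2}{L-1/4}<\ln\kappa_m^+ .
\end{equation}

\emph{The matrices.} Put $\varepsilon=(3\tau/2)^{1/2}$ and $\sigma_l=c_0+\cdots+c_{\min\{l,d\}}$. Thus $\sigma_l=0$ for $l\ge d$. Divide the indices into $N$ consecutive groups, the $k$th being
\[
s_k,\ h_k,\ x_k,\ y_k^1,\ldots,y_k^9 .
\]
Let $V$ be upper unitriangular with the following off-diagonal entries, whenever the indices exist, and no others:
\begin{align*}
V(s_k,h_k)&=-\varepsilon,& V(h_k,x_{k+l})&=-\varepsilon\sigma_l&&(0\le l<d),\\
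V(x_k,x_{k+l})&=c_l,& V(x_k,y_{k+l}^\nu)&=b_l/3&&(1\le l\le d),\\
V(y_k^\nu,x_{k+l})&=-b_l/3,& V(y_k^\nu,y_{k+l}^{\nu'})&=c_l/9&&(1\le l\le d).
\end{align*}
Here $1\le\nu,\nu'\le9$. The matrix $A=V^TV$ has bandwidth less than $12(d+1)\le m$. For $N\ge m$ we also put
\[
A'=\begin{pmatrix}A&w\\w^T&1\end{pmatrix},\qquad w=\frac1m\sum_{k=1}^me_{s_k}.
\]

\emph{The condition numbers.} Let $\Gamma$ be the upper shift matrix of order $N$, and write $g(\Gamma)=\Gamma_1+\ii\Gamma_2$ with real $\Gamma_1,\Gamma_2$. The norm of a triangular Toeplitz matrix is at most the maximum modulus of its analytic symbol on the disk. Applying this to $g$ and $1/g$, we see that the singular values of $g(\Gamma)$ lie in $[\mu^{-1},\mu]$.

Set $\varepsilon=0$ for a moment. On the span of the orthonormal vectors $e_{x_k}$ and $\frac13\sum_\nu e_{y_k^\nu}$, the matrix $V$ acts as
\[
\begin{pmatrix}\Gamma_1&\Gamma_2\\-\Gamma_2&\Gamma_1\end{pmatrix},
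\]
which is unitarily similar to $g(\Gamma)\oplus\overline{g(\Gamma)}$. On the orthogonal complement $V$ is the identity. Hence the spectrum of $A$ lies in $[\mu^{-2},\mu^2]$. Since $Aw=w$, the only new eigenvalues of $A'$ are $1\pm m^{-1/2}$. They lie in the same interval, because $m\ge L^2$ gives
\[
|\ln(1\pm m^{-1/2})|\le2/L<2\ln\mu .
\]

Restoring $\varepsilon$ changes $V$ by at most $\varepsilon(1+\sum_l|\sigma_l|)$ in norm, uniformly in $N$. The inequality \eqref{eq:mu} is strict. For small $\tau_0$, both $A$ and $A'$ are therefore SPD with condition number at most $\kappa_m^+$.

\emph{The multipliers.} We verify the hypothesis of Lemma \ref{lem:exact}. Consider the off-diagonal entries of $V$ and $V^{-1}$ within distance $m$ of the diagonal. In the rows $x_k$ and $y_k^\nu$ they do not depend on $\varepsilon$. In the rows $h_k$ they are $\varepsilon$ times numbers that do not depend on $\varepsilon$. As $V$ is triangular and block Toeplitz, all these numbers belong to a finite set determined by $m$. Since $\varepsilon/\tau\to\infty$ as $\tau\to0$, the nonzero entries in question have modulus at least $\tau$ if $\tau_0$ is small.

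Column $s_k$ of $V$ is a unit vector, so row $s_k$ of $A$ equals row $s_k$ of $V$. Thus $\ell(s_k)=h_k$, and the only off-diagonal entries to be checked in this row have modulus $\varepsilon\ge\tau$. Lemma \ref{lem:exact} now gives $U=V$ and $P=I$.

\emph{The rows $s_k$ of $Z$.} We claim that the nonzeros in row $s_k$ are
\begin{equation}\label{eq:row}
z(s_k,s_k)=1,\qquad z(s_k,h_k)=\varepsilon,\qquad z(s_k,x_{k+l})=\varepsilon^2=\tfrac32\tau\quad(0\le l\le N-k).
\end{equation}
The first two values are immediate, and so are the zeros in the columns $s_j$ and $h_j$ with $j>k$. Assume that the claim holds in the groups before group $k+l$. In column $x_{k+l}$, the argument of $T$ in step 4 is
\[
\varepsilon^2\sigma_l-\varepsilon^2\big(c_1+\cdots+c_{\min\{l,d\}}\big)=\varepsilon^2,
\]
which is kept. In column $y_{k+l}^\nu$ it is
\[
-\tfrac13\varepsilon^2\big(b_1+\cdots+b_{\min\{l,d\}}\big).
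\]
Its modulus is less than $\frac23\varepsilon^2=\tau$, so it is dropped. This proves \eqref{eq:row}.

\emph{Part} (a). By \eqref{eq:row}, $Z$ has at least $N^2/2=n^2/288$ nonzeros. Its submatrix with rows $s_k$ and columns $x_k$ has norm at least $\varepsilon^2N/2=\tau n/16$. The first diagonal entries of $A$ and $Z^TAZ$ equal $1$. Therefore $\lambda_{\min}(A)\ge1/\kappa_m^+$, and
\[
\cond(GA)\ge\lambda_{\max}(Z^TAZ)\ge\|Z\|^2/\kappa_m^+ .
\]

\emph{Part} (b). The first $n$ columns of $A'$ are processed as for $A$. The multipliers in the last column form the vector $u=T(Z^Tw)$, where $T$ acts entrywise. By \eqref{eq:row}, $u$ is nonnegative and $u_{x_l}=\varepsilon^2$ for $m\le l\le N$. Thus, for $k\le m$,
\[
(Zu)_{s_k}\ge(N-m)\varepsilon^4\ge\tfrac94 .
\]
The entries $z(s_k,n+1)=-(Zu)_{s_k}$ are therefore kept, and $p_{n+1}=1-w^TZu\le-5/4$.
\end{proof}

Theorems \ref{th:safe} and \ref{th:unsafe} together give the threshold.

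\begin{corollary}
Let $\kappa^*(m)$ be the supremum of the numbers $\kappa$ for which there is a tolerance $\tau_0>0$ such that Algorithm 1 does not break down for any $A\in\mathcal B(m,\kappa)$ and any $0<\tau\le\tau_0$. For $m\ge1000$,
\[
\ln m-\ln\ln m-3\ \le\ \frac{\pi^2}{\ln\kappa^*(m)}\ \le\ \ln m+5 .
\]
In particular, $\kappa^*(m)=1+(\pi^2+o(1))/\ln m$. The same bounds hold if one requires instead that, for every sufficiently small fixed $\tau$, the factor $Z$ have $O(n)$ nonzeros uniformly over the SPD matrices with bandwidth at most $m$ and condition number at most $\kappa$.
\end{corollary}

\section{A numerical example}

Table 1 follows the first row of the inverse factor of the matrix $A_N$ of Section 3. We use the standard pivot and $\tau=0.1$, the tolerance of the main experiments in \cite{SRR}. The values are evaluated from \eqref{eq:map} and rounded to four decimals.

\begin{table}[ht]
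\centering
\caption{The entry in position $(x_1,x_{1+l})$ for $\tau=0.1$.}
\medskip
\small
\begin{tabular}{|l||c|c|c|c|c|c|c|c|}\hline
$l$&5&6&7&8&9&10&11&12\\\hline\hline
Exact&0.2373&0.1780&0.1335&0.1001&0.0751&0.0563&0.0422&0.0317\\\hline
Computed&0.2373&0.1780&0.2225&0.1669&0.2086&0.1564&0.1955&0.2444\\\hline
\end{tabular}
\end{table}

The exact entries are below the tolerance from $l=9$ onward. The computed entries agree with them up to $l=6$. At that point the neighbouring entry $0.0890$ is dropped, and the cancellation that it would have produced is lost. The map \eqref{eq:map} sends the interval $[3\tau/2,5\tau/2)$ into itself, so all later entries in the columns $x_l$ stay between $0.15$ and $0.25$.

\section{Conclusion}

For SPD matrices, the drop test in FAPINV can keep alive entries that would otherwise decay. Decay of the exact inverse factor therefore implies neither sparsity nor accuracy of the computed one. For Algorithm 1 on band matrices with at most one sparse border, in the given ordering, a small tolerance independent of $n$ is sufficient up to $\ln\kappa\cdot\ln m=\pi^2+o(1)$ and insufficient beyond that point. The stabilized pivot and repeated dropping also fail on the families of Section 3. We have not determined the thresholds for these two variants, or the effect of reordering.

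\end{document}
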